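# All Orders at Once: Finding Every Large Shapley Interaction of a Tree Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree explainers compute the Shapley interactions of a fixed order in polynomial time, but their cost grows exponentially with the order. We show that this growth can be avoided on typical inputs. For independent features, we prove that an average of bounded trees with $\ell$ leaves each has, in expectation, at most $\ell/\varepsilon^2$ interactions of magnitude at least $\varepsilon$. This count covers all $2^n$ feature subsets and does not depend on the depth, the dimension or the number of trees. Our algorithm, TreeWalk-IQ, approximates all $2^n$ scores within $\varepsilon$. It costs one run of Linear TreeSHAP plus $\tilde O(\ell/\varepsilon^2)$ root-to-leaf walks, and both exponents in this term are optimal. For dependent features, we give polynomial bounds whose degree is linear in a dependence level $\lambda$. For a Gaussian copula, $\lambda$ is the top eigenvalue of the correlation matrix. The linear growth is necessary, and without a bound on dependence it is NP-hard even to approximate the largest interaction.

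## 1 Introduction

Shapley interactions describe how groups of features jointly affect a prediction. For tree ensembles, TreeSHAP-IQ (Muschalik et al. 2024) computes them exactly at any prescribed order. A user, however, rarely knows the order in advance. The user wants to learn which groups matter, whatever their size, and to be sure that none was missed.

Existing exact methods answer this by enumeration, and a single path of depth $d$ can support $2^d$ groups. Muschalik et al. suggest stopping at the order where the scores fade, under the assumption that they keep decaying. We show that this can miss a large interaction, even for independent features.

The scores are nevertheless sparse. For independent features and a typical input, the number of large scores over all orders is at most linear in the size of one tree. They can be found in near-linear time.

**Related Work.** TreeSHAP (Lundberg et al. 2020) computes Shapley values of trees in polynomial time. Linear TreeSHAP (Yu et al. 2022) needs $O(\ell d)$ operations for a tree with $\ell$ leaves and depth $d$. At order $s$ and with $n$ features, TreeSHAP-IQ needs $O(\ell d\binom{n-1}{s-1})$. Quadrature-TreeSHAP (Wettenstein, Mitchell, and Yu 2026) improves this to $O(\ell d^s)$, and ReTRY (Kim et al. 2026) compiles a reusable state in $O(\ell d^{s+1})$. Over all orders, these methods visit every subset of every path.

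Individual scores can be computed or estimated when the subsets are supplied (Thies et al. 2026; Thies, Kolpaczki, and Hüllermeier 2026). The second of these works leaves the selection of the subsets to future research.

Sparse Fourier expansions of trees (Kushilevitz and Mansour 1993) have been used for Shapley values (Gorji, Amrollahi, and Krause 2025), and Fourier sparsity also drives black-box interaction search (Kang et al. 2025). It does not imply sparse Shapley interactions, since one Fourier character of degree $d$ has $2^{d-1}$ scores of magnitude at least $1/(d+1)$. Behr et al. (2022) and Vuk, Ihlo, and Behr (2025) use forests to recover Boolean terms of a data-generating model, which is a different target.

To our knowledge, no earlier method controls the Shapley interactions of all orders in time polynomial in the depth.

**Contribution.**

1. *Sparsity* (Section 3.1). For independent features, the squared scores of all subsets sum to at most $\ell$ in expectation.
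2. *TreeWalk-IQ* (Section 3.1). We approximate all scores uniformly. The error guarantee holds for every input, and the time is near-linear on typical inputs with independent features. A deterministic variant lists the large scores exactly.
3. *Dependent features* (Section 3.2). We give polynomial-time guarantees for path-dependent and interventional scores.
4. *Lower bounds* (Section 4). The exponents in $\ell/\varepsilon^2$ are optimal, the degree must grow linearly with the dependence level, and the unrestricted problem is NP-hard.

## 2 Local Shapley Interactions for Tree Ensembles

Let $N=\{1,\dots,n\}$ be the features and $x$ the point to be explained. A game assigns a value $f(T)$ to each set $T\subseteq N$ of known features.

**Definition 1 (SII, Grabisch and Roubens 1999).** The Shapley Interaction Index of $S\subseteq N$, with $s=|S|$, is
$$
I(S)=\sum_{T\subseteq N\setminus S}\frac{\Delta_S f(T)}{(n-s+1)\binom{n-s}{|T|}},\qquad \Delta_S f(T)=\sum_{L\subseteq S}(-1)^{s-|L|}f(T\cup L).
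$$

**Notation.** The model is $f=\sum_{i=1}^K\beta_i f_i$. Each $f_i$ is a binary tree with at most $\ell\ge2$ leaves and depth at most $d$, where $1\le d\le\ell$. A split tests whether one feature lies in a given set, and features may repeat along a path. We drop unused features, so $n\le K\ell$.

We normalize so that $\beta_i\ge0$, $\sum_i\beta_i=1$, and all leaf values satisfy $|V_v|\le1$. A random forest with outputs in $[-1,1]$ already has this form. Any other ensemble takes this form after division by the sum, over its trees, of the largest absolute leaf value. Sums over $v$ range over the leaves of all trees, and $\beta_v$ is the weight of the tree containing $v$. Hence $\sum_v\beta_v\le\ell$.

The region of a node $v$ is a box $\prod_jA_{j,v}$. Each edge $e$ has a weight $w_e\in(0,1)$, and sibling weights sum to one. We put $a_{j,v}=\mathbf 1(x_j\in A_{j,v})$. We let $w_{j,v}$ be the product of the weights of the edges above $v$ that split on $j$. If there is no such edge, then $a_{j,v}=w_{j,v}=1$.

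**Extended Model.** The path-dependent game of TreeSHAP and TreeSHAP-IQ is
$$
f(T)=\sum_v\beta_vV_v\prod_{j\in T}a_{j,v}\prod_{j\notin T}w_{j,v}.
$$
We call the weights *exact* for a distribution $\mu$ if $w_e$ is the conditional probability under $\mu$ of the child given the parent. For exact weights and independent features, $f(T)=\mathbb E[f(X)\mid X_T=x_T]$. The path-dependent, observational and interventional games then coincide.

**Quadrature.** Let $u_{j,v}(t)=ta_{j,v}+(1-t)w_{j,v}$. Let $(t_g,\omega_g)$ be the Gauss–Legendre rule on $[0,1]$ with $\lceil(d+1)/2\rceil\le d$ nodes. Its weights are positive and sum to one.

**Lemma 1.** For real numbers $a_j,b_j$, the game $T\mapsto\prod_{j\in T}a_j\prod_{j\notin T}b_j$ has SII
$$
\prod_{j\in S}(a_j-b_j)\int_0^1\prod_{j\notin S}\big(ta_j+(1-t)b_j\big)\,dt. \tag{1}
$$
For the ensemble, therefore,
$$
I(S)=\sum_{g,v}\omega_g\beta_vV_v\prod_{j\in S}(a_{j,v}-w_{j,v})\prod_{j\notin S}u_{j,v}(t_g). \tag{2}
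$$

This lemma is known. The integral goes back to Owen (1972) and Grabisch, Marichal, and Roubens (2000). Quadrature for trees is due to Li, Yu, and Low (2026), Wettenstein, Mitchell, and Yu (2026), and Mohammadi et al. (2026).

We count arithmetic operations and random draws at unit cost. The quadrature rule depends only on $d$ and is precomputed.

## 3 TreeWalk-IQ: Shapley Interactions of All Orders

We construct an unbiased estimator for each subset. The second moments of these $2^n$ estimators have a small sum, and we can sample a subset in proportion to its second moment. All proofs are in Appendix A.

### 3.1 Theoretical Foundation of TreeWalk-IQ

**Definition 2 (Interaction Walk).** Given $S$, draw $g$ with probability $\omega_g$ and a tree with probability $\beta_i$. Mark each feature outside $S$ as known, independently with probability $t_g$. Descend from the root. At a split on a known feature, follow $x$. At any other split, take edge $e$ with probability $w_e$. On reaching leaf $v$, return
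$$
Y_S=V_v\prod_{j\in S}\frac{a_{j,v}-w_{j,v}}{w_{j,v}}.
$$

A feature is marked only when first encountered, so a walk takes $O(d)$ time for any $S$ with $|S|\le d$. Larger sets have score zero. The walk generalizes the random-leaf formula for Fourier coefficients of Boolean trees (O'Donnell and Servedio 2007; Tal 2020).

**Definition 3 (Energy).** Let $\sigma_S^2=\mathbb E[Y_S^2]$, with the expectation taken over the walk. The energy at $x$ is $Z=\sum_{S\subseteq N}\sigma_S^2$.

**Proposition 1.** For every $x$ and $S$, we have $\mathbb E[Y_S]=I(S)$, and hence $|I(S)|\le\sigma_S$. Moreover,
$$
Z=\sum_{g,v}\omega_g\beta_vV_v^2\prod_{j\in N}z_{j,v}(t_g),\qquad z_{j,v}(t)=u_{j,v}(t)+\frac{(a_{j,v}-w_{j,v})^2}{w_{j,v}}. \tag{3}
$$

The product form of (3) also gives a sampler.

**Proposition 2.** Suppose $Z>0$. Draw $(g,v)$ in proportion to its term in (3). Then put each $j$ into $S$ independently with probability $1-u_{j,v}(t_g)/z_{j,v}(t_g)$. Each set $S$ is produced with probability $\sigma_S^2/Z$. After $O(K\ell d)$ preprocessing, which also computes $Z$, a draw takes $O(d)$ time.

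A product in (3) can be exponentially large in $d$. For independent features, however, its factors are independent and each has mean exactly one, however unbalanced the splits are. This gives our first main result.

**Theorem 1 (Sparsity).** Let $x\sim\mu$ have independent features, and let the weights be exact. Then
$$
\mathbb E_x\sum_{S\subseteq N}I(S)^2\;\le\;\mathbb E_xZ\;=\;\sum_v\beta_vV_v^2\;\le\;\ell .
$$
In particular, the expected number of sets with $|I(S)|\ge\varepsilon$ is at most $\ell/\varepsilon^2$.

**Implementation of TreeWalk-IQ.** Let $\varepsilon,\delta\in(0,1/2]$.

1. Compute $Z$. If $Z=0$, return the zero table. Otherwise set $m=\lceil40Z/\varepsilon^2\rceil$ and $c=\lceil\log_4(m/\delta)\rceil$.
2. Run $2c+1$ independent rounds. In each round, draw $m$ sets by Proposition 2 and run one fresh walk per draw. The round's estimate for $S$ is the mean of its walks, or zero if $S$ was not drawn.
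3. Let $\hat I(S)$ be the median of the round estimates, and store the nonzero values.

Each set receives walks in proportion to its second moment, which equalizes the error bounds across sets. Sampling output entries to locate the large ones is also used for matrix products (Cohen and Lewis 1999; Ballard et al. 2015).

**Theorem 2 (All Orders).** The following hold for every ensemble, all edge weights and every $x$.

(a) With probability at least $1-\delta$, TreeWalk-IQ satisfies
$$
|\hat I(S)-I(S)|\le\varepsilon\quad\text{for all }S\subseteq N.
$$
It stores fewer than $2m$ entries and takes $O(K\ell d+dm\log(m/\delta))$ time.

(b) A deterministic algorithm lists all sets with $\sigma_S\ge\varepsilon$, together with their exact scores, in $O(nK\ell d^2(1+Z/\varepsilon^2))$ time. The list contains every set with $|I(S)|\ge\varepsilon$.

**Complexity of TreeWalk-IQ.** Since $Z$ is computed first, the cost on a given input is known before sampling starts. Let $\eta\in(0,1)$. In the setting of Theorem 1, Markov's inequality gives $Z\le\ell/\eta$ for all but an $\eta$ fraction of inputs. For fixed $\eta$ and $\delta$, we obtain the following comparison.

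| Method, run for all orders | Time | Scores |
|---|---|---|
| TreeSHAP-IQ | $O(K\ell d\,2^{n})$ | exact |
| Enumerating subsets of paths | $K\ell\,2^{d}\,\mathrm{poly}(d)$ | exact |
| Theorem 2(b), typical $x$ | $O(nK\ell^2d^2/\varepsilon^2)$ | exact if $\lvert I(S)\rvert\ge\varepsilon$ |
| **TreeWalk-IQ, typical $x$** | $O\big(K\ell d+\ell d\,\varepsilon^{-2}\log(\ell/\varepsilon)\big)$ | all within $\varepsilon$ |

The term $K\ell d$ is what Linear TreeSHAP spends on order one. The remaining term does not grow with the number of trees. At fixed accuracy, the gain is exponential for deep trees. It is nearly quadratic for a single balanced tree, whose paths can support $\Theta(\ell^2)$ subsets.

### 3.2 Extending TreeWalk-IQ to Dependent Features

We replace independence by an inequality of Brascamp–Lieb type.

**Definition 4 (Dependence Level).** A distribution $\mu$ has dependence level at most $\lambda\ge1$ if, for $X\sim\mu$ and all nonnegative measurable functions $\varphi_j$,
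$$
\mathbb E\prod_j\varphi_j(X_j)\le\prod_j\big(\mathbb E\,\varphi_j(X_j)^\lambda\big)^{1/\lambda}. \tag{4}
$$

Independent features have $\lambda=1$. Inequality (4) also holds in each of the following cases.

- The features form independent blocks of size at most $\lambda$ (Hölder's inequality).
- The features are functions of independent latent variables, each of which affects at most $\lambda$ features (Finner 1992).
- The features are coordinatewise functions of a Gaussian vector whose correlation matrix has top eigenvalue at most $\lambda$ (Chen, Dafnis, and Paouris 2015, Theorem 1(i)).

We now allow arbitrary edge weights, including those estimated from training data. Put
$$
p_{j,v}=\mu(X_j\in A_{j,v}),\qquad \Gamma=\max_v\prod_j\Big(1+\frac{|p_{j,v}-w_{j,v}|}{w_{j,v}}\Big).
$$

**Theorem 3 (Path-Dependent Scores).** Let $\mu$ have dependence level at most $\lambda$. With probability at least $1-\eta$ over $x\sim\mu$,
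$$
Z\le\Gamma\,(Kd)^{\lambda-1}(\ell/\eta)^\lambda .
$$
The factor $\Gamma$ satisfies the following bounds.

(a) If the features are independent and the exact weights $w^*_e$ satisfy $|w_e^*/w_e-1|\le1/d$, then $\Gamma<3$.

(b) If every leaf has $\mu$-probability at least $\rho$ and cover $\prod_jw_{j,v}\ge\rho$, then $\Gamma\le\rho^{-\lambda-1}$.

By (a), the near-linear bound tolerates estimated weights. By (b), both algorithms of Theorem 2 take $(K\ell/(\rho\varepsilon\eta))^{O(\lambda)}\log(1/\delta)$ time on typical inputs. Neither the order nor the depth appears in the exponent.

For the interventional game $T\mapsto\mathbb E f(x_T,X_{N\setminus T})$, no condition on the leaves is needed. We write $I^{\mathrm{int}}$ for its SII.

**Theorem 4 (Interventional Scores).** Let $\mu$ have dependence level at most $\lambda$. With probability at least $1-\eta$ over $x\sim\mu$, both of the following hold.

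(a) $\sum_{S}|I^{\mathrm{int}}(S)|^{2\lambda}\le(Kd\ell^2)^{\lambda-1}(\ell/\eta)^\lambda$.

(b) Given independent samples from $\mu$ and its one-dimensional marginals, all scores $I^{\mathrm{int}}(S)$ can be approximated simultaneously within $\varepsilon$, with probability at least $1-\delta$, in $(K\ell/(\varepsilon\eta))^{O(\lambda)}\log(1/\delta)$ time.

### 3.3 Extending TreeWalk-IQ to Other Indices

A cardinal-probabilistic index (Fujimoto, Kojadinovic, and Marichal 2006) has the form
$$
\int\sum_{T\subseteq N\setminus S}t^{|T|}(1-t)^{n-s-|T|}\,\Delta_Sf(T)\,d\nu_s(t)
$$
for probability measures $\nu_s$ on $[0,1]$. Examples are:

- the Banzhaf interaction index;
- the Möbius transform, which is n-SII of full order (Bordt and von Luxburg 2023);
- the Shapley–Taylor scores up to any maximum order (Sundararajan, Dhamdhere, and Agarwal 2020);
- the top-order Faith-Shap scores (Tsai, Yeh, and Ravikumar 2023).

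The Gauss rule of $\nu_s$ has at most $d$ nodes in $[0,1]$, has positive weights summing to one, and is exact up to degree $d$. Our proofs use no other property of the rule, so Theorems 1–4 hold for each $\nu_s$. Scores of order above $d$ vanish. One run for each $s\le d$, keeping the sets of size $s$, therefore covers the whole index.

## 4 Lower Bounds

**The Rate $\ell/\varepsilon^2$ Is Optimal.**

**Theorem 5.** For each integer $k\ge1$ there is a constant $c_k>0$ with the following property. Let $r\ge\max(8,k)$ and $h$ be integers with $2\log_2r\le h\le r^2$, and put $\varepsilon=r^{-k-2}/48$. There is a tree with $\ell=r^2+2^h$ leaves, depth at most $2r^2$, independent features and exact weights such that, with probability at least $1-4/r$ over $x$,
$$
\#\{S:|I(S)|\ge\varepsilon\}\ \ge\ c_k\,\ell\,\varepsilon^{-2+4/(k+2)}.
$$

Any table with error at most $\varepsilon/2$ must list all of these sets. In this family, $d$ and $\log\ell$ are at most $\varepsilon^{-O(1/k)}$. Thus Theorem 1 and the running time of TreeWalk-IQ are both tight up to an arbitrarily small power of $1/\varepsilon$.

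**Order Truncation and Black-Box Access Fail.**

**Proposition 3.** Let $r\ge8$ and $n=r^2$. Let the features be independent and uniform on $\{1,\dots,r\}$. For $y\in\{1,\dots,r\}^n$, let $f_y(x)=\prod_j\mathbf 1(x_j\ne y_j)$, a tree with $n+1$ leaves and exact weights.

(a) With probability at least $1-4/r$ over $x$, all scores of order at most $r/4$ have magnitude at most $e^{-r/4}$, while some score has magnitude at least $1/(48r^2)$.

(b) For uniformly random $y$, an algorithm that evaluates $f_y$ at most $e^r/10$ times sees only zeros with probability at least $9/10$.

So the low orders can be exponentially small while a large interaction exists. Detecting it through model evaluations alone takes exponential time.

**Dependence Governs the Exponent.**

**Theorem 6.** The following hold for the path-dependent game with exact weights.

(a) Let $k\ge\lambda\ge2$ be integers and $M=16^k$. There are a tree, a distribution of dependence level at most $\lambda$, and a threshold $\varepsilon$ such that $\ell,\,1/\rho,\,1/\varepsilon\le M$ and, with probability at least $1/2$ over $x$, at least $M^{\lambda/8}$ sets have $|I(S)|\ge\varepsilon$.

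(b) It is NP-hard to approximate $\max_{S\ne\emptyset}|I(S)|$ within $1/(30n^4)$ for a normalized ensemble. This holds even if the weights come from one dataset of $4n$ rows, half of which equal $x$.

Part (a) shows that the degree in Theorem 3 must be linear in $\lambda$. Part (b) shows that the difficulty remains when only a single number is requested.

## 5 Limitations

Our near-linear bound is for independent features and typical inputs. Under dependence, the polynomial bounds improve on path enumeration only when the depth is large compared with $\lambda$ times the logarithm of the other parameters. On a given input, one can compute $Z$ and choose the cheaper method.

The error is additive and refers to the normalization of Section 2. For boosted models, the normalizing constant can be much larger than the range of the predictions. Section 3.3 does not cover the lower-order scores of Faith-Shap or n-SII at intermediate maximum orders. Our results are theoretical, and we have not measured $Z$ on trained models.

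## 6 Conclusion and Future Work

For independent features, the Shapley interactions of a tree ensemble are sparse at typical inputs. At fixed accuracy, all orders together cost about as much as Shapley values. The problem remains polynomial under bounded dependence, in the sense of Theorems 3 and 4, and is NP-hard without it.

Two questions remain open. The first is the best constant in the exponent $\Theta(\lambda)$. The second is whether grouping redundant features before explaining can restore near-linear time on strongly dependent data.

## A Proofs

We drop the indices $j,v$ when they are fixed.

### A.1 Proof of Lemma 1

For the product game and $T\subseteq N\setminus S$,
$$
\Delta_Sf(T)=\prod_{j\in S}(a_j-b_j)\prod_{j\in T}a_j\prod_{j\notin S\cup T}b_j.
$$
The weight of $T$ in Definition 1 equals $\int_0^1t^{|T|}(1-t)^{n-s-|T|}dt$. Summing over $T$ gives (1).

For a leaf, all but at most $d$ factors of the integrand equal one. The integrand thus has degree at most $d$, and the quadrature is exact. Linearity gives (2). ∎

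### A.2 Proof of Proposition 1

Given $g$, the tree and the set $T$ of known features, the walk reaches $v$ with probability $\prod_{j\in T}a_{j,v}\prod_{j\notin T}w_{j,v}$. Averaging over the marks, the pair $(g,v)$ occurs with probability
$$
\omega_g\beta_v\prod_{j\in S}w_{j,v}\prod_{j\notin S}u_{j,v}(t_g). \tag{5}
$$
Multiplying by $Y_S$ and summing gives (2). So $\mathbb E[Y_S]=I(S)$, and $|I(S)|\le\sigma_S$ by Jensen's inequality.

Multiplying by $Y_S^2$ instead gives
$$
\sigma_S^2=\sum_{g,v}\omega_g\beta_vV_v^2\prod_{j\in S}\frac{(a_{j,v}-w_{j,v})^2}{w_{j,v}}\prod_{j\notin S}u_{j,v}(t_g). \tag{6}
$$
The sum of (6) over all $S$ is the expansion of the products in (3). ∎

### A.3 Proof of Proposition 2

Each $z_{j,v}(t)$ is positive. Indeed, $u\ge w$ if $a=1$, and $(a-w)^2/w=w$ if $a=0$.

The inclusion probability $1-u/z$ equals $((a-w)^2/w)/z$. The probability of drawing $(g,v)$ and then $S$ is therefore the $(g,v)$ term of (6) divided by $Z$. Summing over $(g,v)$ gives $\sigma_S^2/Z$.

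For the preprocessing, traverse each tree depth first. Maintain the current values $a_j,w_j$ and, for each $g$, the product $\prod_jz_j(t_g)$. Crossing an edge replaces one factor in each of at most $d$ products. All terms of (3) are thus found in $O(K\ell d)$ time, and an alias table over them is built within the same bound.

A draw of $(g,v)$ then takes constant time. Only features on the path to $v$ can enter $S$, and their values $a_{j,v},w_{j,v}$ are collected in $O(d)$ time. ∎

### A.4 Proof of Theorem 1

By independence, the exact weight of an edge from $v'$ to $v''$ that splits on $j$ is
$$
\mu(X_j\in A_{j,v''})\,/\,\mu(X_j\in A_{j,v'}). \tag{7}
$$
These ratios telescope along a path, so $w_{j,v}=\mu(X_j\in A_{j,v})$. Hence $a_{j,v}$ is a Bernoulli variable with mean $w=w_{j,v}$, and
$$
\mathbb E_x\,z_{j,v}(t)=w+\frac{w(1-w)}{w}=1.
$$
For fixed $g$ and $v$, the factor $z_{j,v}(t_g)$ depends only on $x_j$. The factors are independent, so each product in (3) has mean one. This gives $\mathbb E_xZ=\sum_v\beta_vV_v^2\le\ell$.

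Proposition 1 gives $\sum_SI(S)^2\le Z$. Each set with $|I(S)|\ge\varepsilon$ contributes at least $\varepsilon^2$ to this sum. ∎

### A.5 Proof of Theorem 2

**(a)** If $Z=0$, all scores vanish. Otherwise, fix $S$ and let $\theta_S$ be the probability that one round errs on $S$ by more than $\varepsilon$. We claim that
$$
\theta_S\le\min\{1/16,\ \sigma_S^2/\varepsilon^2\}. \tag{8}
$$

If $\sigma_S=0$, then $I(S)=0$ and $S$ is never drawn, so $\theta_S=0$. Now let $\sigma_S>0$. The number $C$ of draws of $S$ in a round is binomial with parameters $m$ and $\pi=\sigma_S^2/Z$, and $m\pi\ge40\sigma_S^2/\varepsilon^2$. Given $C\ge1$, Chebyshev's inequality bounds the error probability by $\sigma_S^2/(C\varepsilon^2)$. Also,
$$
\mathbb E\Big[\frac{\mathbf 1(C\ge1)}{C}\Big]\le\min\Big\{1,\ \mathbb E\frac{2}{C+1}\Big\}\le\min\Big\{1,\ \frac{2}{m\pi}\Big\}.
$$
So the probability that $C\ge1$ and the round errs is at most $\min\{\sigma_S^2/\varepsilon^2,\,1/20\}$.

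If $\sigma_S\le\varepsilon$, then $|I(S)|\le\varepsilon$, so $C=0$ causes no error. If $\sigma_S>\varepsilon$, then $\Pr(C=0)\le e^{-40}$, and
$$
\theta_S\le1/20+e^{-40}<1/16<\sigma_S^2/\varepsilon^2.
$$
This proves (8).

The median errs only if at least $c+1$ rounds err. By (8), this has probability at most
$$
\binom{2c+1}{c+1}\theta_S^{\,c+1}\le4^c\cdot16^{-c}\,\theta_S\le4^{-c}\,\sigma_S^2/\varepsilon^2.
$$
Summing over all $2^n$ sets gives a failure probability of at most $4^{-c}Z/\varepsilon^2\le4^{-c}m\le\delta$.

A set with nonzero median was drawn in at least $c+1$ rounds. There are $(2c+1)m$ draws, so fewer than $2m$ sets are stored. Each draw and each walk takes $O(d)$ time. Radix sorting groups equal sets in $O(n+dmc)$ time. Medians are needed only for the sets drawn in at least $c+1$ rounds, and each takes $O(c)$ time.

**(b)** We use the prefix search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). For $P\subseteq\{1,\dots,i\}$, let $Z_i(P)$ be the sum of $\sigma_S^2$ over all $S$ with $S\cap\{1,\dots,i\}=P$. By (6),
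$$
Z_i(P)=\sum_{g,v}\omega_g\beta_vV_v^2\prod_{j\in P}\frac{(a_{j,v}-w_{j,v})^2}{w_{j,v}}\prod_{j\le i,\ j\notin P}u_{j,v}(t_g)\prod_{j>i}z_{j,v}(t_g).
$$
This vanishes if $|P|>d$, and it is computable in $O(K\ell d^2)$ time.

Start from the empty prefix. For $i=1,\dots,n$, extend each retained prefix with and without feature $i$, and retain those with $Z_i(P)\ge\varepsilon^2$. Since $\sum_PZ_i(P)=Z$, at most $Z/\varepsilon^2$ prefixes are retained per level. Every prefix of a set with $\sigma_S\ge\varepsilon$ is retained, and level $n$ consists of exactly these sets. Their scores follow from (2), in $O(K\ell d^2)$ time each. ∎

### A.6 Proof of Theorem 3

The variable $a=a_{j,v}$ is Bernoulli with mean $p=p_{j,v}$, so
$$
\mathbb E_x\,z_{j,v}(t)=tp+(1-t)w+\frac{p-2pw+w^2}{w}=1+(p-w)\Big(\frac1w+t-2\Big).
$$
Since $0\le2-t\le2/w$, the last bracket has absolute value at most $1/w$. Applying (4) with $\varphi_j=z_{j,v}(t)^{1/\lambda}$ gives
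$$
\mathbb E_x\prod_jz_{j,v}(t)^{1/\lambda}\le\Gamma^{1/\lambda}.
$$
The map $y\mapsto y^{1/\lambda}$ is subadditive, so (3) yields
$$
\mathbb E_xZ^{1/\lambda}\le\Gamma^{1/\lambda}\,\ell\sum_{g,i}(\omega_g\beta_i)^{1/\lambda}\le\Gamma^{1/\lambda}\,\ell\,(Kd)^{1-1/\lambda}.
$$
The last step uses concavity, since the at most $Kd$ numbers $\omega_g\beta_i$ sum to one. Markov's inequality for $Z^{1/\lambda}$ gives the bound on $Z$.

**(a)** By (7), $p_{j,v}/w_{j,v}$ is the product of $y_e=w_e^*/w_e$ over the edges above $v$ that split on $j$. We have $1+|\prod_ey_e-1|\le\prod_e(1+|y_e-1|)$. Hence $\Gamma\le(1+1/d)^d<3$.

**(b)** Applying (4) to the indicators of the sets $A_{j,v}$ gives $\prod_jp_{j,v}\ge\rho^\lambda$. For $p,w\in(0,1]$,
$$
1+\frac{|p-w|}{w}\le\max\Big\{\frac pw,\frac wp\Big\}\le\frac1{pw},
$$
where the case $p<w$ uses $2-y\le1/y$ for $y=p/w$. The product over $j$ is at most $\rho^{-\lambda}\rho^{-1}$. ∎

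### A.7 Proof of Theorem 4

If a child $v''$ of a split on $j$ has $\mu(X_j\in A_{j,v''})=0$, replace the split by its other child. For almost every $x$, this leaves the interventional game unchanged. Now assign the edge weights (7). Then $w_{j,v}=p_{j,v}$ and $\Gamma=1$. Let $Y_S$, $\sigma_S$ and $Z$ refer to these weights. By Theorem 3, with probability at least $1-\eta$,
$$
Z\le(Kd)^{\lambda-1}(\ell/\eta)^\lambda. \tag{9}
$$
Fix such an $x$. Let $X\sim\mu$ and $b_{j,v}=\mathbf 1(X_j\in A_{j,v})$. Lemma 1 gives $I^{\mathrm{int}}(S)=\mathbb E\,J_S(X)$, where
$$
J_S(X)=\sum_{g,v}\omega_g\beta_vV_v\prod_{j\in S}(a_{j,v}-b_{j,v})\prod_{j\notin S}\big(t_ga_{j,v}+(1-t_g)b_{j,v}\big).
$$

The $j$th factor depends only on $X_j$ and has absolute value at most one. Its $\lambda$th absolute moment is therefore at most its first. The first absolute moment is $|a_{j,v}-p_{j,v}|$ for $j\in S$, because $a_{j,v}\in\{0,1\}$. It is $u_{j,v}(t_g)$ for $j\notin S$. Let $\kappa_{g,v}$ be the product of these first moments. By (4) and then Hölder's inequality,
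$$
|I^{\mathrm{int}}(S)|\le\sum_{g,v}\omega_g\beta_v|V_v|\,\kappa_{g,v}^{1/\lambda}\le\ell^{1-1/\lambda}\Big(\sum_{g,v}\omega_g\beta_v|V_v|\,\kappa_{g,v}\Big)^{1/\lambda}.
$$
By (5), the last sum equals $\mathbb E|Y_S|\le\sigma_S$. Hence
$$
|I^{\mathrm{int}}(S)|^\lambda\le\ell^{\lambda-1}\sigma_S. \tag{10}
$$
Squaring, summing over $S$ and using (9) proves (a).

For (b), let $\tau=\varepsilon^\lambda\ell^{1-\lambda}$. Use Theorem 2(b) to list the at most $Z/\tau^2$ sets with $\sigma_S\ge\tau$. By (10), the estimate zero is accurate for all other sets.

For each listed set, average $J_S$ over independent samples from $\mu$. Since $|J_S|\le\ell$, Hoeffding's inequality and a union bound show that $O(\ell^2\varepsilon^{-2}\log((2+Z/\tau^2)/\delta))$ samples suffice. Each evaluation of $J_S$ takes $O(K\ell d^2)$ time. The time bound follows from (9), $d\le\ell$ and $n\le K\ell$. ∎

### A.8 Proofs of Theorem 5 and Proposition 3

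Take the chain $f_y$ of Proposition 3. Replace its accepting leaf by a complete tree that computes the product of $h\ge0$ further independent uniform signs. The tree has $r^2+2^h$ leaves and depth $r^2+h$.

Its game is a product game as in Lemma 1. A chain feature has $(a_j,b_j)=(\mathbf 1(x_j\ne y_j),\,1-1/r)$, and a sign feature has $(a_j,b_j)=(x_j,0)$.

Let $B$ be the set of chain features with $x_j=y_j$. Its size has mean $r$ and variance below $r$. By Chebyshev's inequality, $r/2\le|B|\le2r$ with probability at least $1-4/r$. We assume this from now on. At least $r^2/2$ chain features then lie outside $B$.

Let $k\ge0$ and $h\le r^2$. Let $S$ consist of $B$, any $k$ other chain features, and any subset of the sign features. Every factor of the integrand in (1) has constant sign and absolute value at least $t$. Since $(1-1/r)^{2r}\ge1/16$,
$$
|I(S)|\ge(1-1/r)^{|B|}\,r^{-k}\int_0^1t^{r^2+h}\,dt\ge\frac{r^{-k-2}}{48}. \tag{11}
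$$

**Theorem 5.** Since $2^h\ge r^2$, we have $2^h\ge\ell/2$. The number of sets covered by (11) is at least
$$
2^h\Big(\frac{r^2}{2k}\Big)^k\ge\frac{\ell}{2(2k)^k}\,(48\varepsilon)^{-2k/(k+2)}.
$$
Finally, $2k/(k+2)=2-4/(k+2)$. ∎

**Proposition 3.** Take $h=k=0$ in (11) to obtain the large score.

Now let $|S|\le r/4$ and write $q=1-t$. At least $r/4$ features of $B$ lie outside $S$, and each contributes a factor of at most $q$ to the integrand in (1). At least $r^2/4$ other features lie outside $S$, and each contributes $1-q/r$. All remaining factors have absolute value at most one. Hence
$$
|I(S)|\le\max_{0\le q\le1}(qe^{-q})^{r/4}=e^{-r/4}.
$$

For (b), run the algorithm on the zero function. Its queries in this run are independent of $y$. Each has $f_y\ne0$ with probability $(1-1/r)^{r^2}\le e^{-r}$. By a union bound, the run on $f_y$ is identical with probability at least $9/10$. ∎

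### A.9 Proof of Theorem 6

For $q\ge2$, let $\mathcal D_q$ be the uniform distribution on the following $4q$ rows in $\{0,1\}^q$:

- $2q$ copies of the zero vector;
- $q$ copies of the all-ones vector;
- one copy of each vector with exactly one zero.

The *chain* on a nonempty feature set $B$ tests $x_j=1$ for each $j\in B$ in turn, and outputs zero at the first failure. Under $\mathcal D_q$, each of its leaves has probability at least $1/(4q)$. Its accepting leaf has probability $(2q-|B|)/(4q)$.

**(a)** Take $k$ independent blocks with law $\mathcal D_\lambda$. The dependence level is at most $\lambda$ by Hölder's inequality. Use the chain on all $k\lambda$ features, block by block, with accepting value one. Then $\ell=k\lambda+1$, and we may take $\rho=4^{-k}/\lambda$. The weights $w_j$ on the accepting path have product $4^{-k}$.

With probability at least $1/2$, at least $k/2$ blocks of $x$ are zero. Then the set $B=\{j:x_j=0\}$ has at least $k\lambda/2$ elements.

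Let $S\subseteq B$. In (1), a feature in $S$ contributes $-w_j$, a feature in $B\setminus S$ contributes $(1-t)w_j$, and any other feature contributes at least $w_j$. So
$$
|I(S)|\ge4^{-k}\int_0^1(1-t)^{|B|}\,dt\ge\frac{4^{-k}}{k\lambda+1}=:\varepsilon.
$$
There are at least $2^{k\lambda/2}=M^{\lambda/8}$ such sets. Since $k\lambda+1\le4^k$, each of $\ell$, $1/\rho$ and $1/\varepsilon$ is at most $M$.

**(b)** We reduce from maximum clique. Let $H$ be a graph on $N$, with $n\ge3$, that has an edge and is not complete. Use the weights of $\mathcal D_n$ and the point $x=0$.

The chain on $B$ with accepting value $4n\gamma/(2n-|B|)$ has the game $\gamma\,\mathbf 1(T\cap B=\emptyset)$. By (1), its SII is
$$
\gamma\,(-1)^{|S|}\,\frac{\mathbf 1(S\subseteq B)}{|B|-|S|+1}.
$$
Let the ensemble be the sum of the following chains:

- for each vertex $i$, the chain on $N\setminus\{i\}$ with $\gamma=n^3$;
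- for each edge $\{i,j\}$, the chain on $N\setminus\{i,j\}$ with $\gamma=1$;
- for each non-edge $\{i,j\}$, the chain on $N\setminus\{i,j\}$ with $\gamma=-n^2$.

Let $U=N\setminus S$, and let $e(U)$ and $\bar e(U)$ count the edges and non-edges inside $U$. Then $(-1)^{|S|}I(S)$ equals $0$ if $U=\emptyset$, equals $n^3$ if $|U|=1$, and otherwise equals
$$
n^3+\frac{e(U)-n^2\,\bar e(U)}{|U|-1}.
$$
The fraction is $|U|/2$ if $U$ is a clique, and lies in $[-n^3/2,0]$ if it is not. Hence
$$
\max_{S\ne\emptyset}|I(S)|=n^3+\mathrm{cl}(H)/2,
$$
where $\mathrm{cl}(H)$ is the clique number. An approximation within $1/5$ determines $\mathrm{cl}(H)$.

Each accepting value has magnitude at most $4|\gamma|$, so the normalizing constant is at most $4\big(n^4+\binom n2n^2\big)\le6n^4$. After normalization, an error of $1/(30n^4)$ therefore still determines $\mathrm{cl}(H)$. ∎
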